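\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\tens}[1]{\mathbf{#1}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\logdet}{\operatorname{logdet}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step (#1).}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Quadratic Lower Bound for High-Accuracy Log-Determinants under SETH and Application to Gaussian Process Regression}
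\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The log-likelihood of a Gaussian process with an unknown linear mean consists of a quadratic form and a log-determinant. Assuming the strong exponential time hypothesis (SETH), we show that the second term can require essentially quadratic time when the first takes nearly linear time. Precisely, for every \(\epsilon>0\) there is a \(C\) such that, on inputs of size \(n\), additive error \(n^{-C}\) cannot be reached in worst-case time \(\bigO(n^{2-\epsilon})\). This holds for stationary time series with missing observations and for mixed models with two crossed factors. In both cases the covariance matrix has a bounded condition number and the exponent two is attained. When one of the two factors is fixed, the lower bound extends to the score and to the restricted maximum likelihood estimate. The proof uses a finite Heisenberg group to count the solutions of a Boolean formula in \(\nu\) variables by traces of sparse matrices of order about \(2^{\nu/2}\). Under the same hypothesis, it also shows that the exponent of Wiedemann's algorithm for the minimal polynomial of a sparse matrix is optimal over prime fields of polynomial size.
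\end{abstract}

% ============
\section{Introduction}
% ============

Let \(\vect{y}\in\mathbb{R}^n\) be normally distributed with a symmetric positive-definite (SPD) covariance \(\Sig\) and a mean in the column space of a full-rank \(n\times p\) design matrix \(\tens{X}\). Integrating out the mean under a flat prior gives the restricted log-likelihood \citep{PT-1971}
\begin{equation}
    \mathcal{L} = -\frac{n-p}{2}\log(2\pi) - \frac12 \logdet(\Sig,\tens{X}) - \frac12\,\vect{y}^{\ast}\tens{M}\vect{y}, \label{eq:like}
\end{equation}
where \((\cdot)^{\ast}\) is the transpose and
\begin{align}
    \tens{M} &\coloneqq \Sig^{-1} - \Sig^{-1}\tens{X}\left(\tens{X}^{\ast}\Sig^{-1}\tens{X}\right)^{-1}\tens{X}^{\ast}\Sig^{-1}, \label{eq:M}\\
    \logdet(\Sig,\tens{X}) &\coloneqq \logdet(\Sig) + \logdet(\tens{X}^{\ast}\Sig^{-1}\tens{X}). \label{eq:ld}
\end{align}
\citet{AS-2022a} studied \(\tens{M}\) as a singular form of the Woodbury identity and related \eqref{eq:ld} to its pseudo-determinant. They identified \eqref{eq:ld} as the dominant cost in \eqref{eq:like} and compared three cubic algorithms for it on a Toeplitz covariance. We ask how far structure in \(\Sig\) and \(\tens{X}\) can reduce this cost.

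For the quadratic form, structure helps a great deal. If \(\Sig\) is well conditioned, and if \(\Sig\) and the orthogonal projection onto the columns of \(\tens{X}\) can be applied in nearly linear time, then an iterative method finds \(\bigO(\log n)\) digits of \(\vect{y}^{\ast}\tens{M}\vect{y}\) in nearly linear time. No comparable general method is known for the log-determinant. It is usually estimated by random probing \citep{DONG-2017,UBARU-2017}, at a cost polynomial in the inverse of the error, or avoided altogether. The difficulty is familiar for stationary processes on incomplete grids \citep{STEIN-2013,STROUD-2017} and for crossed random effects \citep{GHOSH-2022}.

Some lower bounds are available. Those for matrix-vector queries, such as the trace estimation bounds of \citet{MEYER-2021}, do not apply to an algorithm that reads the entries of the matrix. The closest result to ours is due to \citet{MUSCO-2018}, who reduced triangle detection to the accurate evaluation of log-determinants and other spectral sums of well-conditioned matrices. A triangle in a graph with \(m\) edges can be found in time \(\bigO(m^{1.41})\) \citep{AYZ-1997}, which limits that approach for sparse matrices. For detecting longer cycles, a bound \(m^{3/2-o(1)}\) follows from a hypothesis on Max-3-SAT \citep{LVW-2018,LV-2020}, while the bound \(m^{2-o(1)}\) for unrestricted algorithms has been adopted as a separate hypothesis \citep{ANCONA-2019}. To our knowledge, no quadratic bound for sparse log-determinants, or for counting closed walks, has been derived from the strong exponential time hypothesis (SETH).

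We derive such bounds here. Call a quantity \emph{quadratically hard} if, under SETH, for every \(\epsilon>0\) there is a \(C\) for which additive error \(n^{-C}\) cannot be reached in worst-case time \(\bigO(n^{2-\epsilon})\). For matrices, we prove the following.
\begin{itemize}
    \item The solutions of a formula in conjunctive normal form with \(\nu\) variables and \(\bigO(\nu)\) clauses can be counted from the traces of a fixed power of two sparse matrices of size about \(2^{\nu/2}\). Under SETH, this determines the exponent of counting closed walks of large fixed length, and that of computing sparse minimal polynomials over prime fields of polynomial size.
    \item The log-determinant and the trace of the inverse are quadratically hard for diagonally dominant SPD matrices with at most four non-zero entries per row and a condition number as close to one as desired.
    \item The log-determinant of a principal submatrix of a well-conditioned SPD Toeplitz matrix is quadratically hard.
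\end{itemize}
For Gaussian process regression, these results have the following consequences.
\begin{itemize}
    \item The likelihood \eqref{eq:like} is quadratically hard for a stationary time series with missing data, whose autocovariance is part of the input. It is also quadratically hard for two crossed factors, at any fixed positive rational values of the signal and noise variances. A quadratic algorithm matches both bounds.
    \item With one fixed and one random factor, the score and the restricted maximum likelihood estimate are quadratically hard. The latter holds even when the profile likelihood is unimodal.
\end{itemize}
All of these bounds on approximation concern high accuracy. They exclude running times such as \(n^{2-\epsilon}\log^{\bigO(1)}(1/\delta)\) for error \(\delta\), and they do not exclude fast estimates of low accuracy.

Section~\ref{sec:prelim} fixes the notation and the computational model. Section~\ref{sec:main} states the matrix results, and Section~\ref{sec:app} applies them to \eqref{eq:like}. Matching upper bounds appear in Section~\ref{sec:complexity}, followed by concluding remarks in Section~\ref{sec:conclusion}. Appendix~\ref{sec:pf} contains the proofs for Section~\ref{sec:main}.

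% =============
\section{Preliminaries} \label{sec:prelim}
% =============

Matrices are real unless a finite field is named. Let the columns of \(\tens{U}\) be an orthonormal basis of the orthogonal complement of the columns of \(\tens{X}\), and set \(\tens{P}\coloneqq\tens{U}\tens{U}^{\ast}\). For SPD \(\Sig\) we use the identities
\begin{equation}
    \tens{M} = \tens{U}\left(\tens{U}^{\ast}\Sig\tens{U}\right)^{-1}\tens{U}^{\ast},
    \qquad
    \logdet(\Sig,\tens{X}) = \logdet(\tens{X}^{\ast}\tens{X}) + \logdet(\tens{U}^{\ast}\Sig\tens{U}), \label{eq:compress}
\end{equation}
see \citet[Sections 4.1 and 5]{AS-2022a}. The Laplacian \(\tens{L}\) of a graph is its diagonal matrix of degrees minus its adjacency matrix. If all degrees are at most three, the eigenvalues of \(\tens{L}\) lie in \([0,6]\). We write \(\fix(\pi)\) for the number of fixed points of a permutation \(\pi\). The symbol \(\tO\) hides powers of \(\log n\).

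Algorithms run on a random access machine with words of logarithmic length, and may be randomized with error probability at most \(1/3\). A \emph{formula} is a Boolean formula \(\varphi\) in conjunctive normal form, and \(\#\varphi\) is the number of its satisfying assignments. SETH \citep{IP-2001} asserts that for every \(\epsilon>0\) there is a clause width for which no such algorithm decides satisfiability of formulas in \(\nu\) variables in time \(\bigO(2^{(1-\epsilon)\nu})\). By the sparsification lemma of \citet{IPZ-2001}, it implies the following statement, which is the only form that we need.
\begin{quote}
    (S)\quad For every \(\epsilon>0\) there is an integer \(c\) such that satisfiability of formulas with \(\nu\) variables and at most \(c\nu\) clauses cannot be decided in time \(\bigO(2^{(1-\epsilon)\nu})\).
\end{quote}

\begin{definition} \label{def:hard}
    Consider a class of inputs in which an input of size \(n\) consists of \(\bigO(n)\) rational numbers. A real function \(f\) on this class is \emph{quadratically hard} if SETH implies the following. For every \(\epsilon>0\) there is a \(C\) such that no algorithm with running time \(\bigO(n^{2-\epsilon})\) approximates \(f\) within \(n^{-C}\) on all inputs whose numbers have at most \(C\log_2 n\) bits.
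\end{definition}

Sparse matrices are given by their non-zero entries and Toeplitz matrices by their first row. Suppose that, for every \(C\), we can approximate \(f\) within \(n^{-C}\) using \(\tO(n)\) work and \(\tO(1)\) evaluations of \(f'\) on inputs of size \(\Theta(n)\), with a larger constant in place of \(C\). Then hardness of \(f\) implies hardness of \(f'\). Here, medians of repeated runs make all the evaluations correct with high probability.

% ============
\section{Main Results} \label{sec:main}
% ============

Section~\ref{sec:trace} gives the trace identity on which all the lower bounds rest. We transfer it to sparse log-determinants in Section~\ref{sec:sparse} and to Toeplitz matrices in Section~\ref{sec:toeplitz}. Constants hidden in \(\bigO(\cdot)\) may depend on parameters that are declared fixed.

\subsection{A Trace Identity} \label{sec:trace}

To obtain a quadratic bound from (S), we must keep track of \(\nu\) Boolean variables with only about \(2^{\nu/2}\) states. The next lemma supplies this saving. It tests \(2D\) linear conditions over \(\F_q\) by counting fixed points on a set of only \(q^{D+1}\) elements.

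\begin{lemma} \label{lem:heis}
    Let \(q\) be a prime and \(\Omega\coloneqq\F_q^D\times\F_q\). For \(\vect{\alpha},\vect{\beta}\in\F_q^D\) and \(\gamma\in\F_q\), define the permutation
    \[
        \pi(\vect{\alpha},\vect{\beta},\gamma):\ (\vect{u},z)\mapsto(\vect{u}+\vect{\alpha},\ z+\vect{\beta}\cdot\vect{u}+\gamma)
    \]
    of \(\Omega\). These permutations form a group, with
    \begin{equation}
        \pi(\vect{\alpha}',\vect{\beta}',\gamma')\,\pi(\vect{\alpha},\vect{\beta},\gamma)
        = \pi(\vect{\alpha}+\vect{\alpha}',\ \vect{\beta}+\vect{\beta}',\ \gamma+\gamma'+\vect{\beta}'\cdot\vect{\alpha}), \label{eq:law}
    \end{equation}
    and \(\zeta\coloneqq\pi(\vect{0},\vect{0},1)\) commutes with all of them. The function \(\chi(\pi)\coloneqq\fix(\pi)-\fix(\zeta\pi)\) equals \(|\Omega|\) at the identity and vanishes at \(\pi(\vect{\alpha},\vect{\beta},\gamma)\) whenever \((\vect{\alpha},\vect{\beta})\neq(\vect{0},\vect{0})\).
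\end{lemma}

This is the finite Heisenberg group, and the lemma is a permutation form of the classical trace orthogonality of the shift and phase operators \citep{SCHWINGER-1960}. A related saving of a square root in dimension, through Clifford algebras, was used for algorithm design by \citet{WLOD-2019}.

We will read each variable several times and use the linear conditions to check that the readings agree. For this we take the sphere construction of \citet{BEHREND-1946}. Its use for checking consistency in reductions from SETH is due to \citet{ABHS-2019}.

\begin{lemma} \label{lem:code}
    Fix integers \(g,h\geq1\). There is a prime \(q\) such that, for each \(b\geq2\), one can construct in time \(b^{\bigO(1)}2^b\) an integer \(d\) and a map \(\vect{e}:\{0,1\}^b\to\F_q^d\) for which
    \begin{equation}
        \vect{e}(x_1)+\dots+\vect{e}(x_g)=g\,\vect{e}(x_0) \quad\Longrightarrow\quad x_1=\dots=x_g=x_0. \label{eq:avg}
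    \end{equation}
    Moreover, \(2^{hb}\leq q^{hd}\leq b^{\bigO(1)}2^{(h+1)b}\) and \(2^{hd}\leq b^{\bigO(1)}2^b\).
\end{lemma}

Combining the two lemmas gives the following identity.

\begin{theorem} \label{thm:trace}
    Fix integers \(h,c\geq1\) and set \(k\coloneqq2h(4hc+1)\). Let \(\varphi\) be a formula with \(\nu=2hb\) variables, \(b\geq2\), and at most \(c\nu\) clauses. In time \(\nu^{\bigO(1)}2^{(h+3)b}\), one can construct a set \(\Omega\) with \(|\Omega|\geq2^{\nu/2}\) and two simple graphs \(H_0,H_1\) on a common vertex set, whose adjacency matrices satisfy
    \begin{equation}
        \tr(\tens{A}_0^j)-\tr(\tens{A}_1^j)=
        \begin{cases}
            0, & 1\leq j<k,\\
            2k\,|\Omega|\,\#\varphi, & j=k.
        \end{cases} \label{eq:trace}
    \end{equation}
    Each graph has at most \(\nu^{\bigO(1)}2^{(h+3)b}\) vertices and edges.
\end{theorem}

The theorem is unconditional. Since \((h+3)b=(1+3/h)\nu/2\), the size of the graphs is close to \(2^{\nu/2}\) when \(h\) is large. We record two consequences for exact computation.

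\begin{corollary} \label{cor:walks}
    Assume SETH. For every \(\epsilon>0\) there is a \(k\) such that the closed walks of length \(k\) in a simple graph with at most \(n\) vertices and \(n\) edges cannot be counted in time \(\bigO(n^{2-\epsilon})\).
\end{corollary}

\begin{corollary} \label{cor:minpoly}
    Assume SETH and let \(\epsilon>0\). Consider matrices of order at most \(n\), with at most \(n\) non-zero entries, over a prime field with \(\bigO(n^3)\) elements that is part of the input. Neither the minimal nor the characteristic polynomial of such matrices can be computed in time \(\bigO(n^{2-\epsilon})\).
\end{corollary}

Closed walks of fixed length can be counted in time \(\tO(n^2)\) by treating one starting vertex at a time. The randomized algorithm of \citet{WIEDEMANN-1986} finds the minimal polynomial in time \(\tO(n^2)\). Both exponents are therefore optimal under SETH.

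\subsection{Log-Determinants of Sparse Matrices} \label{sec:sparse}

Traces of powers appear in the Taylor series of the log-determinant, as in the reduction of \citet{MUSCO-2018}. A direct use of this series would need very small off-diagonal entries. The next theorem avoids them, and its only input is an unweighted graph of bounded degree.

\begin{theorem} \label{thm:sparse}
    Fix a rational \(s>0\). Let \(\tens{L}\) range over the Laplacians of simple bipartite graphs with \(n\) vertices and all degrees in \(\{1,2,3\}\). Then
    \[
        \logdet(\tens{L}+s\tens{I}) \qquad\text{and}\qquad \tr\big((\tens{L}+s\tens{I})^{-1}\big)
    \]
    are both quadratically hard.
\end{theorem}

The matrix \(\tens{L}+s\tens{I}\) is strictly diagonally dominant, has at most four non-zero entries per row, and has condition number at most \(1+6/s\).

\begin{corollary} \label{cor:trees}
    The logarithm of the number of spanning trees of a connected simple graph with \(n\) vertices and at most \(5n/2\) edges is quadratically hard.
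\end{corollary}

In contrast, Laplacian linear systems can be solved in nearly linear time with a logarithmic dependence on the error \citep{ST-2014}.

\subsection{Principal Submatrices of Toeplitz Matrices} \label{sec:toeplitz}

Let \(\Sig\) be an \(n\times n\) symmetric Toeplitz matrix with entries \(\Sigma_{ij}=a_{|i-j|}\). Its \emph{symbol} is the function \(a_0+2\sum_{l=1}^{n-1}a_l\cos(l\xi)\). The eigenvalues of \(\Sig\) and of its principal submatrices lie between the minimum and the maximum of the symbol.

\begin{theorem} \label{thm:toeplitz}
    Let the input consist of an \(n\times n\) symmetric Toeplitz matrix \(\Sig\), whose symbol takes values in \([\frac12,\frac32]\), and a set \(O\subseteq\{1,\dots,n\}\). The log-determinant of the principal submatrix \(\Sig_{OO}\) is quadratically hard.
\end{theorem}

\begin{remark}
    When \(O=\{1,\dots,n\}\), the determinant follows from the Schur parameters of \(\Sig\), which take \(\bigO(n\log^2n)\) arithmetic operations \citep{AG-1988}. It is the deletion of rows and columns that creates the difficulty.
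\end{remark}

% ===========================================
\section{Applications to Gaussian Process Regression} \label{sec:app}
% ===========================================

We now return to \eqref{eq:like}. In the models of Sections~\ref{sec:missing} and~\ref{sec:crossed}, the vector \(\tens{M}\vect{y}\) can be computed in time \(\tO(n)\) by Proposition~\ref{prop:upper} below. Hardness of \(\logdet(\Sig,\tens{X})\) is therefore equivalent to hardness of \(\mathcal{L}\). Section~\ref{sec:train} turns from evaluating the likelihood to maximizing it.

\subsection{Stationary Processes with Missing Data} \label{sec:missing}

Consider a stationary process at the times \(1,\dots,n\), observed on a set \(O\). A missing value can be represented by an arbitrary value with its own free mean parameter. Accordingly, let \(\tens{X}\) consist of the columns of the identity matrix indexed by the missing times.

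\begin{theorem} \label{thm:missing}
    For Toeplitz covariances \(\Sig\) with symbol in \([\frac12,\frac32]\) and the above design matrices, \(\logdet(\Sig,\tens{X})\) is quadratically hard. So is \(\logdet(\Sig+\lambda\tens{X}\tens{X}^{\ast})\), where \(\lambda>0\) is part of the input.
\end{theorem}

\begin{proof}
    Here \(\tens{X}^{\ast}\tens{X}=\tens{I}\), and \(\tens{U}\) can be formed from the remaining columns of the identity. By \eqref{eq:compress}, \(\logdet(\Sig,\tens{X})=\logdet(\Sig_{OO})\), so Theorem~\ref{thm:toeplitz} gives the first claim. The matrix determinant lemma yields
    \[
        \logdet(\Sig+\lambda\tens{X}\tens{X}^{\ast})-p\log\lambda=\logdet(\Sig)+\logdet(\tens{X}^{\ast}\Sig^{-1}\tens{X}+\lambda^{-1}\tens{I}).
    \]
    The eigenvalues of \(\tens{X}^{\ast}\Sig^{-1}\tens{X}\) are at least \(2/3\). Hence the right-hand side differs from \(\logdet(\Sig,\tens{X})\) by at most \(3p/(2\lambda)\). Taking \(\lambda\) to be a large power of \(n\) proves the second claim.
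\end{proof}

The second matrix is Toeplitz plus diagonal. It is the covariance of a completely observed stationary process with heteroscedastic noise.

\subsection{Mixed Models with Two Crossed Factors} \label{sec:crossed}

Suppose each of the \(n\) observations belongs to one level of each of two factors, with indicator matrices \(\tens{Z}_1\) and \(\tens{Z}_2\). We only consider designs in which every level occurs one, two, or three times. The covariance is
\begin{equation}
    \Sig=\sigma^2\tens{K}+\varsigma^2\tens{I}, \qquad t\coloneqq\sigma^2/\varsigma^2, \label{eq:mixed}
\end{equation}
and we treat two models:
\begin{align}
    \tens{X}&=\vect{1}, & \tens{K}&=\tens{Z}_1\tens{Z}_1^{\ast}+\tens{Z}_2\tens{Z}_2^{\ast}, \tag{R}\label{eq:R}\\
    \tens{X}&=\tens{Z}_1, & \tens{K}&=\tens{Z}_2\tens{Z}_2^{\ast}. \tag{F}\label{eq:F}
\end{align}
In \eqref{eq:R} both factors are random and the mean is constant. In \eqref{eq:F} the first factor is fixed. The condition number of \(\Sig\) is at most \(1+6t\) in either case. The score for \(\sigma^2\) is \(\frac12\big(\vect{y}^{\ast}\tens{M}\tens{K}\tens{M}\vect{y}-\tr(\tens{M}\tens{K})\big)\), see \citet{AS-2022b}.

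\begin{theorem} \label{thm:crossed}
    Fix rational \(\sigma^2,\varsigma^2>0\). Then \(\logdet(\Sig,\tens{X})\) is quadratically hard in each of the models \eqref{eq:R} and \eqref{eq:F}. In \eqref{eq:F}, so are \(\tr(\tens{M}\tens{K})\) and \(\tr(\tens{M})\), and all three quantities remain hard when \(p=n/2\).
\end{theorem}

\begin{proof}
    Let \(G\) be a graph as in Theorem~\ref{thm:sparse}, with \(v\) vertices and Laplacian \(\tens{L}\). It has between \(v/2\) and \(3v/2\) edges.

    For \eqref{eq:R}, take the edges as observations and the two sides of \(G\) as the levels of the two factors. With \(\tens{Z}\coloneqq[\tens{Z}_1,-\tens{Z}_2]\), we have \(\tens{K}=\tens{Z}\tens{Z}^{\ast}\) and \(\tens{L}=\tens{Z}^{\ast}\tens{Z}\). Thus
    \[
        \logdet(\Sig,\tens{X})=n\log\varsigma^2+v\log t+\logdet(\tens{L}+t^{-1}\tens{I})+\log(\vect{1}^{\ast}\Sig^{-1}\vect{1}).
    \]
    The argument of the last logarithm is \(\Theta(n)\) and can be approximated in time \(\tO(n)\) by Proposition~\ref{prop:upper} with \(p=0\). Theorem~\ref{thm:sparse} with \(s=1/t\) applies.

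    For \eqref{eq:F}, take one observation for each pair consisting of an edge and one of its endpoints. The first factor is the edge and the second is the endpoint. Then \(n=2p\), \(\tens{X}^{\ast}\tens{X}=2\tens{I}\), and
    \begin{equation}
        \tens{Z}_2^{\ast}\tens{P}\tens{Z}_2=\tens{Z}_2^{\ast}\tens{Z}_2-\tfrac12\tens{Z}_2^{\ast}\tens{X}\tens{X}^{\ast}\tens{Z}_2=\tfrac12\tens{L}. \label{eq:half}
    \end{equation}
    So \(\tens{U}^{\ast}\tens{K}\tens{U}\) and \(\frac12\tens{L}\) have the same non-zero eigenvalues. With \(s=2/t\), \eqref{eq:compress} gives
    \begin{align*}
        \logdet(\Sig,\tens{X})&=p\log(2\varsigma^2)-v\log s+\logdet(\tens{L}+s\tens{I}),\\
        \sigma^2\tr(\tens{M}\tens{K})&=v-s\tr\big((\tens{L}+s\tens{I})^{-1}\big).
    \end{align*}
    Finally, \(\varsigma^2\tr(\tens{M})+\sigma^2\tr(\tens{M}\tens{K})=\tr(\tens{M}\Sig)=n-p\). Theorem~\ref{thm:sparse} applies to all three quantities.
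\end{proof}

\begin{remark}
    The likelihood at \(\sigma^2=0\) is explicit, so the log-likelihood ratio against that value is also hard. Dropping terms that do not depend on the hyperparameters does not help. In \eqref{eq:F}, hardness of \(\tr(\tens{M})\) also means that the diagonal of the precision matrix \(\tens{M}\) costs essentially as much as the whole matrix.
\end{remark}

\subsection{Estimation of the Hyperparameters} \label{sec:train}

An algorithm might conceivably locate the maximum of \(\mathcal{L}\) without evaluating \(\mathcal{L}\) or its score. At high accuracy, this cannot lower the exponent.

\begin{theorem} \label{thm:train}
    In model \eqref{eq:F}, let \(\hat t\) be the value of \(\sigma^2/\varsigma^2\) at the maximum of \(\mathcal{L}\) over \(\sigma^2\geq0\) and \(\varsigma^2>0\). As a function of the design and of \(\vect{y}\), the estimate \(\hat t\) is quadratically hard. This holds on inputs for which the maximizer is unique, \(\hat t\leq6\), and the profile log-likelihood is strictly concave in \(\log(1+3t)\).
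\end{theorem}

\begin{proof}
    Add a disjoint copy of the complete bipartite graph \(K_{3,3}\) to a graph from Theorem~\ref{thm:sparse}. This changes \(\tr((\tens{L}+2\tens{I})^{-1})\) by a known constant. Form the design for \eqref{eq:F} as in the preceding proof, and let \(\kappa_1,\dots,\kappa_p\) be the eigenvalues of \(\tens{U}^{\ast}\tens{K}\tens{U}\). By \eqref{eq:half}, they lie in \([0,3]\) and have mean \(\tr(\tens{L})/(2p)=1\). Define
    \[
        \theta\coloneqq\frac{4}{3p}\sum_{i=1}^p\frac{\kappa_i}{1+\kappa_i}=\frac{4}{3p}\Big(v-2\tr\big((\tens{L}+2\tens{I})^{-1}\big)\Big).
    \]
    This quantity is quadratically hard. The bound \(\kappa_i\leq3\) and Jensen's inequality give \(\frac13\leq\theta\leq\frac23\). We recover \(\theta\) from values of \(\hat t\).

    \step{i} We choose data supported on \(K_{3,3}\). Let \(\vect{y}_1\) be \(+1\) at the nine observations with a left endpoint and \(-1\) at the nine with a right endpoint. Orient a \(4\)-cycle of \(K_{3,3}\) cyclically, and let \(\vect{y}_0\) be \(+1\) at the head and \(-1\) at the tail of each of its edges. Both vectors are orthogonal to the columns of \(\tens{X}\). Also, \(\tens{K}\vect{y}_1=3\vect{y}_1\) and \(\tens{K}\vect{y}_0=\vect{0}\). For \(\vect{y}=\vect{y}_0+\lambda\vect{y}_1\) with \(\lambda\in[\frac12,2]\), it follows that
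    \[
        \varsigma^2\,\vect{y}^{\ast}\tens{M}\vect{y}=8+\frac{18\lambda^2}{1+3t}.
    \]

    \step{ii} Put \(u\coloneqq\log(1+3t)\geq0\). After minimizing over \(\varsigma^2\) at fixed \(t\), the function \(-2\mathcal{L}\) equals a constant plus
    \[
        f(u)=\sum_{i=1}^p\log\Big(1-\frac{\kappa_i}{3}+\frac{\kappa_i}{3}e^u\Big)+p\log\big(8+18\lambda^2e^{-u}\big).
    \]
    Each logarithm has its second derivative in \([0,\frac14]\), and the last one is strictly convex. So \(0<f''\leq p/2\). Moreover,
    \[
        f'(u)=\sum_{i=1}^p\frac{\kappa_i(1+3t)}{3(1+t\kappa_i)}-\frac{18\lambda^2p}{8(1+3t)+18\lambda^2}.
    \]
    The sum is at least \(p/3\), so \(f'>0\) at \(t=6\). Hence \(f\) has a unique minimizer \(\hat u\), and \(\hat t\leq6\). At \(t=1\), that is, at \(u_1\coloneqq\log4\), we have
    \[
        f'(u_1)=p\big(\theta-\psi(\lambda)\big),\qquad \psi(\lambda)\coloneqq\frac{9\lambda^2}{16+9\lambda^2}.
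    \]
    Note that \(\psi(\frac12)<\frac13\), \(\psi(2)>\frac23\), and \(0<\psi'\leq1\) on \([\frac12,2]\).

    \step{iii} Suppose we are given \(\tilde t\) with \(|\tilde t-\hat t|\leq\delta\leq\frac13\). We use that \(du/dt\leq1\) for \(t\geq\frac23\). If \(\tilde t\geq1\), then \(\hat u\geq u_1-\delta>0\) and \(f'(\hat u)=0\). In that case \(f'(u_1)\leq p\delta/2\), so \(\theta\leq\psi(\lambda)+\delta\). If \(\tilde t<1\), then \(\hat u\leq u_1+\delta\) and \(f'(\hat u)\geq0\), so \(\theta\geq\psi(\lambda)-\delta\). Bisection on \(\lambda\) therefore maintains an interval \([\lambda_-,\lambda_+]\) with
    \[
        \psi(\lambda_-)-\delta\leq\theta\leq\psi(\lambda_+)+\delta.
    \]
    After \(\bigO(\log(1/\delta))\) steps it determines \(\theta\) within \(3\delta\). Taking \(\delta\) to be an inverse power of \(n\) completes the reduction.
\end{proof}

% ===================
\section{Complexity Analysis} \label{sec:complexity}
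% ===================

The matching upper bounds follow from a standard power series argument. We say that a matrix is \emph{fast} if its product with a vector of \(\bigO(\log n)\)-bit numbers can be computed, within any fixed inverse power of \(n\), in time \(\tO(n)\). Sparse matrices with \(\bigO(n)\) entries of \(\bigO(\log n)\) bits are fast. So are Toeplitz matrices with such entries, by fast integer multiplication.

\begin{proposition} \label{prop:upper}
    Suppose the eigenvalues of \(\Sig\) lie in a fixed interval \([a_-,a_+]\) with \(0<a_-\leq1\leq a_+\), the matrices \(\Sig\) and \(\tens{P}\) are fast, and \(\tens{X}^{\ast}\tens{X}\) is a given diagonal matrix. Let all input numbers have \(\bigO(\log n)\) bits, and fix \(C\). Then \(\tens{M}\vect{y}\) can be computed within \(n^{-C}\) in time \(\tO(n)\). Both \(\tens{M}\) and \(\logdet(\Sig,\tens{X})\) can be computed within \(n^{-C}\) in time \(\tO(n^2)\).
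\end{proposition}

\begin{proof}
    Set \(\tens{N}\coloneqq\tens{I}-\tens{P}+\tens{P}\Sig\tens{P}\) and \(\tens{W}\coloneqq\tens{I}-\tens{N}/a_+\). Then \(\tens{W}\) is fast and \(\|\tens{W}\|\leq1-a_-/a_+\). By \eqref{eq:compress},
    \[
        \tens{M}=\frac{1}{a_+}\,\tens{P}\sum_{j\geq0}\tens{W}^j,
        \qquad
        \logdet(\Sig,\tens{X})=\logdet(\tens{X}^{\ast}\tens{X})+n\log a_+-\sum_{j\geq1}\frac{\tr(\tens{W}^j)}{j}.
    \]
    It suffices to keep \(\bigO(\log n)\) terms. Since \(\|\tens{W}\|<1\), rounding errors at most add up under repeated multiplication, so \(\bigO(\log n)\) bits suffice. Apply the powers of \(\tens{W}\) to \(\vect{y}\) for the first claim, and to the \(n\) coordinate vectors for the second.
\end{proof}

The hypotheses hold for the missing-data model of Section~\ref{sec:missing}, and for \eqref{eq:R} and \eqref{eq:F} with fixed variances. Table~\ref{tab:complexity} collects the bounds.

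\begin{table}[ht]
    \centering
    \caption{Worst-case time for additive error \(n^{-C}\). Upper bounds hold for every fixed \(C\). Lower bounds assume SETH and hold for every \(\epsilon>0\) once \(C\) is large enough.}
    \label{tab:complexity}
    \small
    \begin{tabular}{llll}
        \toprule
        Quantity & Models & Upper bound & Lower bound \\
        \midrule
        \(\vect{y}^{\ast}\tens{M}\vect{y}\) & missing data, \eqref{eq:R}, \eqref{eq:F} & \(\tO(n)\) & \\
        \(\logdet(\Sig,\tens{X})\) and \(\mathcal{L}\) & missing data, \eqref{eq:R}, \eqref{eq:F} & \(\tO(n^2)\) & \(n^{2-\epsilon}\) \\
        Score and diagonal of \(\tens{M}\) & \eqref{eq:F} & \(\tO(n^2)\) & \(n^{2-\epsilon}\) \\
        \bottomrule
    \end{tabular}
\end{table}

\begin{remark}
    Some requirement on the accuracy is necessary. In Theorem~\ref{thm:sparse}, expand in powers of \((3\tens{I}-\tens{L})/(s+3)\), whose norm is at most \((1+s/3)^{-1}\). Error \(n^{-C}\) needs \(J=(C+1)\log n/\log(1+s/3)+\bigO(1)\) terms, and each diagonal entry of these terms depends on a neighborhood of \(\bigO(2^J)\) vertices. This gives time \(\tO(n^{1+a})\) with \(a=(C+1)/\log_2(1+s/3)\). The constant \(C\) in the lower bound must therefore grow with \(s\).
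\end{remark}

% ==========
\section{Conclusion} \label{sec:conclusion}
% ==========

Under SETH, the two terms of a Gaussian likelihood have different complexities at high accuracy. For stationary series with missing data and for two crossed factors, the quadratic form has exponent one and the log-determinant has exponent two, although the covariance is well conditioned and can be applied in nearly linear time. The cause is that a trace over \(n\) states can count the solutions of a formula with nearly \(n^2\) assignments.

Our constants \(C\) are large and depend on \(\epsilon\), and we prove no lower bound at constant additive error or at the statistical accuracy of \(\hat t\). The results also leave room for fast algorithms for particular kernels, such as smooth kernels in low dimension. The determinant of a sparse matrix over a finite field, unlike its minimal polynomial, is not covered by our argument.

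% ========
\appendix
\numberwithin{equation}{section}
\section{Proofs} \label{sec:pf}
% ========

\subsection{Proofs of Section~\ref{sec:trace}}

\begin{proof}[Proof of Lemma~\ref{lem:heis}]
    Substitution gives \eqref{eq:law}. It shows that the permutations are closed under composition and that \(\zeta\) is central. Multiplying by \(\zeta\) replaces \(\gamma\) with \(\gamma+1\). If \(\vect{\alpha}\neq\vect{0}\), there are no fixed points for any \(\gamma\). If \(\vect{\alpha}=\vect{0}\) and \(\vect{\beta}\neq\vect{0}\), the fixed points are the pairs \((\vect{u},z)\) with \(\vect{\beta}\cdot\vect{u}=-\gamma\), and there are \(q^D\) of them for every \(\gamma\). In both cases \(\chi=0\). Finally, the identity fixes all of \(\Omega\) and \(\zeta\) fixes no point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
    Let \(m\coloneqq(2g)^h\) and choose a prime \(q\) with \(gm<q\leq2gm=m^{1+1/h}\). Let \(d\) be the least positive integer with \(m^d\geq dm^22^b\). Then \(d=\bigO(b)\) and \(m^d\leq dm^32^b\). The squared Euclidean norm takes at most \(dm^2\) values on \(\{0,\dots,m-1\}^d\), so at least \(2^b\) of these vectors share a norm \(\varrho\). We find them by enumeration and let \(\vect{e}\) be an injection into them.

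    Both sides of the equation in \eqref{eq:avg} have integer coordinates in \([0,q)\). Equality modulo \(q\) is therefore equality over the integers. It implies
    \[
        \sum_{j=1}^g\|\vect{e}(x_j)-\vect{e}(x_0)\|^2=2g\varrho^2-2g\,\vect{e}(x_0)\cdot\vect{e}(x_0)=0,
    \]
    which proves \eqref{eq:avg}. The size bounds follow from \(2^b\leq m^d\leq q^d\), from \(q^{hd}\leq(m^d)^{h+1}\), and from \(2^h\leq m\).
\end{proof}

We now construct the graphs that are used in all the remaining proofs. Let \(h,c,b,\nu,k\) and \(\varphi\) be as in Theorem~\ref{thm:trace}. Split the variables into \(2h\) blocks of \(b\) variables. Split the clauses into \(g\coloneqq2hc\) groups of at most \(b\) clauses, some of which may be empty. Note that \(k=2h(2g+1)\).

\step{i} We define a directed multigraph with \(k/2\) layers, in which arcs lead from each layer to the next and from the last layer to the first. The first \(2hg\) layers are indexed in lexicographic order by pairs \((j,i)\), where \(j\) is a group and \(i\) is a block. The vertices of layer \((j,i)\) are the subsets of group \(j\), except that layer \((j,1)\) contains only the empty set. These layers are followed by \(h\) closing layers with one vertex each.

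Take a vertex \(S\) in layer \((j,i)\) and a value \(x\in\{0,1\}^b\). Let \(S'\) consist of \(S\) and the clauses of group \(j\) that contain a literal made true by giving block \(i\) the value \(x\). If \(i<2h\), draw an arc labeled \(x\) from \(S\) to the vertex \(S'\) of the next layer. If \(i=2h\), draw an arc labeled \(x\) to the only vertex of the next layer, provided that \(S'\) is the whole group. From the \(i\)th closing layer draw \(4^b\) parallel arcs, labeled by the pairs \((x,x')\) of values of the blocks \(i\) and \(h+i\).

A \emph{round} is a directed cycle that passes once through the layers. The labels of a round give assignments \(x^{(1)},\dots,x^{(g)}\) of all \(\nu\) variables, where \(x^{(j)}\) satisfies group \(j\), and one unrestricted assignment \(x^{(0)}\) read from the closing arcs. Every such list comes from exactly one round. Call the round \emph{consistent} if all \(g+1\) assignments agree. There are exactly \(\#\varphi\) consistent rounds.

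\step{ii} We attach a permutation to every arc. Take \(q,d,\vect{e}\) from Lemma~\ref{lem:code}, and take \(\Omega\) from Lemma~\ref{lem:heis} with \(D\coloneqq hd\). Then
\begin{equation}
    2^{\nu/2}\leq|\Omega|\leq\nu^{\bigO(1)}2^{(h+1)b}. \label{eq:Omega}
\end{equation}
View \(\F_q^D\) as \(h\) slots of length \(d\). Let \(\vect{e}_i(x)\) equal \(\vect{e}(x)\) in slot \(i\) and zero elsewhere. For \(1\leq i\leq h\), put
\[
    f_i(x)\coloneqq\pi(\vect{e}_i(x),\vect{0},0),\qquad f_{h+i}(x)\coloneqq\pi(\vect{0},\vect{e}_i(x),0).
\]
An arc labeled \(x\) that leaves layer \((j,i)\) carries \(f_i(x)\). An arc labeled \((x,x')\) that leaves the \(i\)th closing layer carries \(\big(f_{h+i}(x')f_i(x)\big)^{-g}\).

Let \(\pi_\Gamma\) be the composition of the permutations along a round \(\Gamma\), starting at the first layer. By \eqref{eq:law}, the \(i\)th slots of its parameters \(\vect{\alpha}\) and \(\vect{\beta}\) are
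\[
    \sum_{j=1}^g\vect{e}\big(x_i^{(j)}\big)-g\,\vect{e}\big(x_i^{(0)}\big)
    \qquad\text{and}\qquad
    \sum_{j=1}^g\vect{e}\big(x_{h+i}^{(j)}\big)-g\,\vect{e}\big(x_{h+i}^{(0)}\big),
\]
where subscripts denote blocks. If \(\Gamma\) is inconsistent, one of these vectors is non-zero by \eqref{eq:avg}. Suppose instead that \(\Gamma\) is consistent with assignment \(x\). Permutations from different slots commute by \eqref{eq:law}, so the first \(2hg\) arcs compose to \(\prod_{i=1}^h(f_{h+i}(x_{h+i})f_i(x_i))^g\). The closing arcs cancel this product, and \(\pi_\Gamma\) is the identity. Lemma~\ref{lem:heis} now gives
\begin{equation}
    \chi(\pi_\Gamma)=
    \begin{cases}
        |\Omega|, & \Gamma\text{ is consistent},\\
        0, & \text{otherwise}.
    \end{cases} \label{eq:chi}
\end{equation}

\step{iii} Subdivide every arc by a new vertex, called its \emph{midpoint}. The first half carries the identity and the second half carries the original permutation. Rounds and their permutations are unchanged. The resulting digraph \(B\) has \(k\) layers and is simple as an undirected graph. It has at most \(k4^b\) vertices and \(k4^b\) arcs, and each vertex meets at most \(2\cdot4^b\) arcs.

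Let \(\pi_a^{(0)}\) be the permutation on an arc \(a\) of \(B\). Set \(\pi_a^{(1)}\coloneqq\zeta\pi_a^{(0)}\) if \(a\) enters the first layer, and \(\pi_a^{(1)}\coloneqq\pi_a^{(0)}\) otherwise. For \(r\in\{0,1\}\), the graph \(H_r\) has vertices \((v,\omega)\), where \(v\) is a vertex of \(B\) and \(\omega\in\Omega\). For every arc \(a\) from \(v\) to \(v'\) and every \(\omega\), it has an edge between \((v,\omega)\) and \((v',\pi_a^{(r)}\omega)\). This is the covering graph construction of \citet{GT-1977}.

\smallskip
A \emph{closed walk} of length \(j\) in \(B\) is a sequence \(v_0,\dots,v_j=v_0\) of successively adjacent vertices, where directions are ignored. For such a walk \(\Gamma\), let \(N_r(\Gamma)\) be the number of closed walks of \(H_r\) that project onto it.

\begin{lemma} \label{lem:wind}
    Let \(w\) be a real function on the closed walks of \(B\) that is invariant under cyclic shifts and reversal. Then
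    \[
        \sum_{\Gamma\text{ of length }j}w(\Gamma)\big(N_0(\Gamma)-N_1(\Gamma)\big)=
        \begin{cases}
            0, & 1\leq j<k,\\[2pt]
            2k\,|\Omega|\sum_{\text{consistent rounds }\Gamma}w(\Gamma), & j=k.
        \end{cases}
    \]
\end{lemma}

\begin{proof}
    Compose the permutations \(\pi_a^{(0)}\) along \(\Gamma\), using inverses on backward steps, and call the result \(\pi\). A lift of \(\Gamma\) is determined by its starting point, so \(N_0(\Gamma)=\fix(\pi)\). The number of forward steps minus the number of backward steps is \(ik\) for an integer \(i\). This integer is also the net number of passages from the last layer to the first. Since \(\zeta\) is central, \(N_1(\Gamma)=\fix(\zeta^i\pi)\).

    Walks with \(i=0\) contribute nothing, and these include all walks of length \(j<k\). For \(j=k\), the remaining walks are the rounds, traversed from any of \(k\) starting points in either direction. Changing the starting point conjugates both \(\pi\) and \(\zeta^i\pi\), and reversal inverts both. Neither operation changes the numbers of fixed points. Each round thus contributes \(2k\,w(\Gamma)\chi(\pi_\Gamma)\), and \eqref{eq:chi} completes the proof.
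\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
    The graphs \(H_r\) are simple because \(B\) is. They have at most \(k4^b|\Omega|\) vertices and edges, and each edge is computed in time \(\nu^{\bigO(1)}\). The size and time bounds follow from \eqref{eq:Omega}. Lemma~\ref{lem:wind} with \(w=1\) gives \eqref{eq:trace}.
\end{proof}

The next lemma converts our constructions into lower bounds.

\begin{lemma} \label{lem:budget}
    Consider formulas as in Theorem~\ref{thm:trace}, with \(\nu\) sufficiently large.
    \begin{itemize}
        \item[(a)] Let \(0<\epsilon<1\). If, for all fixed \(h\) and \(c\), their satisfiability can be decided in time \(\nu^{\bigO(1)}2^{(2-\epsilon)(h+10)b}\), then SETH is false.
        \item[(b)] Let \(f\) be as in Definition~\ref{def:hard}. Suppose that, for all fixed \(h\) and \(c\), one can construct from \(\varphi\), in time \(\nu^{\bigO(1)}2^{(h+10)b}\), two inputs \(I,I'\) of a common size \(n\geq2^{\nu/2}\) with \(\bigO(\nu)\)-bit numbers, and a rational \(\tau\geq2^{-\bigO(\nu)}\). Suppose that \(f(I')-f(I)\) is at least \(7\tau/4\) when \(\varphi\) is satisfiable and at most \(\tau/4\) otherwise. Then \(f\) is quadratically hard.
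    \end{itemize}
\end{lemma}

\begin{proof}
    For (a), fix \(h\geq40/\epsilon\). Then
    \[
        (2-\epsilon)(h+10)b\leq(1-\epsilon/2)(1+\epsilon/4)\nu\leq(1-\epsilon/4)\nu.
    \]
    Adding fewer than \(2h\) unused variables makes any \(\nu\) divisible by \(2h\). So satisfiability is decided in time \(\bigO(2^{(1-\epsilon/5)\nu})\) for every \(c\), contrary to (S).

    For (b), suppose that for some \(\epsilon\in(0,1)\) and every \(C\) there is an algorithm as in Definition~\ref{def:hard}. Given \(h\) and \(c\), choose \(C\) so that the inputs are admissible and \(n^{-C}\leq\tau/4\). The computed value of \(f(I')-f(I)\) then exceeds \(\tau\) exactly when \(\varphi\) is satisfiable. The size \(n\) is bounded by the construction time, so (a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:walks}]
    If some \(\epsilon\in(0,1)\) admitted such an algorithm for every \(k\), then \eqref{eq:trace} would give \(\#\varphi\) within the time bound of Lemma~\ref{lem:budget}(a).
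\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minpoly}]
    Orient \(H_r\) as \(B\) is oriented, and let \(\tens{B}_r\) be the adjacency matrix of this digraph. Its order \(N\) is at least \(|\Omega|\geq2^{\nu/2}\). Its closed directed walks of length \(k\) project onto rounds, so \eqref{eq:chi} gives
    \[
        \tr(\tens{B}_0^k)-\tr(\tens{B}_1^k)=k\,|\Omega|\,\#\varphi.
    \]
    Find a prime between \(N^3\) and \(2N^3\) by random sampling. For large \(\nu\), each of \(k\), \(|\Omega|\), and \(\#\varphi\) is smaller than this prime. The difference is therefore non-zero in the prime field exactly when \(\varphi\) is satisfiable.

    Let \(\tens{D}\) be a uniformly random diagonal matrix over that field. The discriminant of the characteristic polynomial of \(\tens{B}_r+\tens{D}\) is a polynomial of degree \(N(N-1)\) in the entries of \(\tens{D}\), with leading homogeneous part \(\prod_{i<j}(D_{ii}-D_{jj})^2\). By the Schwartz--Zippel lemma, it is non-zero with probability at least \(1-1/N\). In that event the minimal and characteristic polynomials coincide.

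    Either polynomial then yields \(\tr((\tens{B}_r+\tens{D})^k)\) by Newton's identities. This trace equals \(\tr(\tens{B}_r^k)+\tr(\tens{D}^k)\), because a closed walk must use a multiple of \(k\) arcs. We can thus decide satisfiability, and Lemma~\ref{lem:budget}(a) applies.
\end{proof}

\subsection{Proofs of Section~\ref{sec:sparse}}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
    We replace the vertices of \(H_r\) by trees, to bound the degrees, and its edges by long paths, to suppress the higher terms of the series.

    \step{i} For each vertex \(v\) of \(B\), take a complete binary tree of depth \(2b+1\). Assign distinct leaves, called \emph{ports}, to the arcs that meet \(v\). Form \(G_r\) by replacing every vertex \((v,\omega)\) of \(H_r\) with a copy of this tree, and every edge with a path between the corresponding ports. Each path has \(\ell\) interior vertices, where \(\ell\) is an odd number to be chosen. The graph \(G_r\) is simple and has degrees in \(\{1,2,3\}\). It is bipartite, since all leaves have the same depth and the paths have even length. The two graphs have the same number \(n\) of vertices, and
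    \begin{equation}
        |\Omega|\leq n\leq k4^b\big(4^{b+1}+\ell\big)|\Omega|. \label{eq:nG}
    \end{equation}
    Let \(\tens{L}_r\) be the Laplacian of \(G_r\), and define \(\Phi(s)\coloneqq\logdet(\tens{L}_1+s\tens{I})-\logdet(\tens{L}_0+s\tens{I})\). Then
    \[
        -\Phi'(s)=\tr\big((\tens{L}_0+s\tens{I})^{-1}\big)-\tr\big((\tens{L}_1+s\tens{I})^{-1}\big).
    \]

    \step{ii} We eliminate the interior vertices of the paths. Each path contributes the \(\ell\times\ell\) tridiagonal block \(\tens{T}\) with diagonal \(2+s\) and off-diagonal \(-1\), whose eigenvalues lie in \([s,s+4]\). Its determinant satisfies \(\Delta_\ell=(2+s)\Delta_{\ell-1}-\Delta_{\ell-2}\), with \(\Delta_0=1\) and \(\Delta_1=2+s\). By induction, \(1+s\leq\Delta_\ell/\Delta_{\ell-1}\leq2+s\). Hence
    \[
        a\coloneqq(\tens{T}^{-1})_{11}=\frac{\Delta_{\ell-1}}{\Delta_\ell}\in(0,1),
        \qquad
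        \eta\coloneqq(\tens{T}^{-1})_{1\ell}=\frac{1}{\Delta_\ell}\in\big[(2+s)^{-\ell},(1+s)^{-\ell}\big].
    \]
    The Schur complement of these blocks in \(\tens{L}_r+s\tens{I}\) is \(\tens{R}-\eta\tens{J}_r\). Here \(\tens{J}_r\) is the adjacency matrix of the matching that pairs the two ports of each path. The matrix \(\tens{R}\) does not depend on \(r\) and is block diagonal. Its block for \((v,\omega)\) is
    \[
        \tens{R}_v=\tens{L}_{\mathrm{tree}}+s\tens{I}+(1-a)\tens{D}_v,
    \]
    where \(\tens{D}_v\) is the diagonal indicator matrix of the ports of \(v\). In particular, \(\|\tens{R}^{-1}\|\leq1/s\).

    The matrix \(\tens{W}_v\coloneqq(s+3)\tens{I}-\tens{R}_v\) has non-negative entries and row sums at most three, so \(\tens{R}_v^{-1}=\sum_{j\geq0}(s+3)^{-j-1}\tens{W}_v^j\). The entries of \(\tens{W}_v\) on tree edges equal one, and the tree has diameter \(4b+2\). Every entry of \(\tens{R}_v^{-1}\) is therefore at least \(\mu\coloneqq(s+3)^{-(4b+3)}\).

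    \step{iii} Assume \(\eta\leq s/2\) and put \(\tens{E}_r\coloneqq\eta\tens{R}^{-1}\tens{J}_r\), so that \(\|\tens{E}_r\|\leq\eta/s\leq\frac12\). The determinants of the path blocks and of \(\tens{R}\) cancel in \(\Phi\), which leaves
    \begin{equation}
        \Phi(s)=\sum_{j\geq1}\frac{\tr(\tens{E}_0^j)-\tr(\tens{E}_1^j)}{j}. \label{eq:Phi}
    \end{equation}
    For a closed walk \(\Gamma=(v_0,\dots,v_j)\) of \(B\), let \(w(\Gamma)\) be the product, over \(i\) modulo \(j\), of the entries of \(\tens{R}_{v_i}^{-1}\) between the ports that lead to \(v_{i-1}\) and to \(v_{i+1}\). This weight is invariant under cyclic shifts and reversal. The blocks of \(\tens{R}\) do not depend on \(\omega\), so expanding the trace gives \(\tr(\tens{E}_r^j)=\eta^j\sum_\Gamma w(\Gamma)N_r(\Gamma)\). By Lemma~\ref{lem:wind},
    \[
        \Phi=\Phi_k+\Phi_>,\qquad \Phi_k\coloneqq2|\Omega|\,\eta^k\sum_{\text{consistent rounds }\Gamma}w(\Gamma),
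    \]
    where \(\Phi_>\) collects the terms of \eqref{eq:Phi} with \(j>k\). Set \(\tau\coloneqq(\eta\mu)^k\). If \(\varphi\) is unsatisfiable, \(\Phi_k\) vanishes identically in \(s\). Otherwise \(\Phi_k\geq2\tau\).

    \step{iv} We now differentiate with respect to \(s\), keeping the graphs fixed. We have
    \[
        -\eta'/\eta=\tr(\tens{T}^{-1})\in\big[\ell/(s+4),\ \ell/s\big],
        \qquad
        -a'=(\tens{T}^{-2})_{11}\in[0,s^{-2}].
    \]
    So \(\tens{R}'\) is diagonal with entries in \([1,1+s^{-2}]\). The derivative \((\tens{R}^{-1})'=-\tens{R}^{-1}\tens{R}'\tens{R}^{-1}\) has non-positive entries, and hence each \(w(\Gamma)\) is non-increasing. If \(\ell\geq s+4\), it follows that \(-\Phi_k'\geq\Phi_k\).

    The same formulas give \(\|\tens{E}_r'\|\leq\Lambda\eta/s\), where \(\Lambda\coloneqq(\ell+1+s^{-2})/s\). Therefore \(|\tr(\tens{E}_r^j)|\leq n(\eta/s)^j\), and the derivative of \(\tr(\tens{E}_r^j)/j\) is at most \(n\Lambda(\eta/s)^j\) in absolute value. These geometric bounds hold in a neighborhood of \(s\), which justifies termwise differentiation. Summing them gives
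    \[
        |\Phi_>|+|\Phi_>'|\leq4n(1+\Lambda)(\eta/s)^{k+1}.
    \]

    \step{v} The last bound is at most \(\tau/4\) provided that
    \[
        16\,n(1+\Lambda)\,\eta\leq\mu^ks^{k+1}.
    \]
    By \eqref{eq:Omega} and \eqref{eq:nG}, \(n(1+\Lambda)\leq\ell^22^{\bigO(\nu)}\). Also, \(\mu^{-k}=2^{\bigO(\nu)}\) and \(\eta\leq(1+s)^{-\ell}\). The displayed inequality, together with \(\eta\leq s/2\) and \(\ell\geq s+4\), thus holds for an odd \(\ell=\bigO(\nu)\). With this choice, the graphs can be built in time \(\nu^{\bigO(1)}2^{(h+5)b}\), and \(\tau\geq2^{-\bigO(\nu)}\) is a rational number computable in time \(\nu^{\bigO(1)}\).

    If \(\varphi\) is satisfiable, both \(\Phi\) and \(-\Phi'\) are at least \(7\tau/4\). If not, both are at most \(\tau/4\). Lemma~\ref{lem:budget}(b) proves the two claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
    Join a new vertex to every vertex of a graph from Theorem~\ref{thm:sparse}. By the matrix-tree theorem, the resulting graph has \(\det(\tens{L}+\tens{I})\) spanning trees. Apply Theorem~\ref{thm:sparse} with \(s=1\).
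\end{proof}

\subsection{Proofs of Section~\ref{sec:toeplitz}}

\begin{proof}[Proof of Theorem~\ref{thm:toeplitz}]
    We place the vertices of \(H_r\) on the integers in such a way that adjacency depends only on the difference of positions.

    \step{i} Identify \(\Omega=\F_q^{D+1}\) with \(\{0,\dots,|\Omega|-1\}\) by reading coordinates as digits in base \(q\). Under a given permutation from Lemma~\ref{lem:heis}, each of the first \(D\) digits changes by one of at most two integers, according to whether it wraps around. The last digit changes by one of fewer than \(2q\) integers. So the integer \(\pi\omega-\omega\) takes at most \(2^{D+1}q\) values as \(\omega\) varies.

    Define the \emph{type} of a vertex \((v,\omega)\) of \(H_r\) to be \((v,\delta)\), where \(\delta\coloneqq\pi_a^{(r)}\omega-\omega\) if \(v\) is a midpoint with outgoing arc \(a\), and \(\delta\coloneqq0\) otherwise. Arcs that do not leave a midpoint carry the identity for both values of \(r\). Hence, for any arc from \(v\) to \(v'\), the vertex \((v,\omega)\) of type \((v,\delta)\) is adjacent to \((v',\omega')\) exactly when \(\omega'-\omega=\delta\). Adjacency is therefore determined by the two types and by \(\omega'-\omega\). Adjacent vertices have different types. By Lemma~\ref{lem:code}, the number of types is at most
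    \[
        T\coloneqq k4^b\,2^{D+1}q\leq\nu^{\bigO(1)}8^b.
    \]

    \step{ii} Number the types by distinct integers \(j\in\{1,\dots,T\}\). Place a vertex \((v,\omega)\) of type \(j\) at the position
    \[
        j+2Tj^2+8T^3\omega.
    \]
    All positions lie in \(\{1,\dots,n\}\), where \(n\coloneqq8T^3|\Omega|\leq\nu^{\bigO(1)}2^{(h+10)b}\). Since \(0<j+2Tj^2\leq3T^3\) and \(|j'-j|<T\), the difference of two positions determines \(\omega'-\omega\), \(j'^2-j^2\), and \(j'-j\). In particular, distinct vertices have distinct positions. If \(j\neq j'\), the difference also determines \(j\) and \(j'\).

    Let \(O_r\) be the set of positions, and let \(\mathcal{D}_r\) be the set of differences between the positions of adjacent vertices, taken in both orders. By the preceding paragraph and Step (i), two vertices are adjacent if and only if their positions differ by an element of \(\mathcal{D}_r\).

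    \step{iii} Put \(\eta\coloneqq n^{-(k+3)}\). Let \(\Sig_r\) be the \(n\times n\) symmetric Toeplitz matrix with \(1\) on the diagonal, \(\eta\) at the lags in \(\mathcal{D}_r\), and zero elsewhere. Its symbol differs from \(1\) by at most \(2n\eta\leq\frac12\). Its principal submatrix on \(O_r\) is \(\tens{I}+\eta\tens{A}_r\), up to the order of the vertices. Since \(k\) is even, \eqref{eq:trace} gives
    \begin{align*}
        \logdet(\tens{I}+\eta\tens{A}_1)-\logdet(\tens{I}+\eta\tens{A}_0)
        &=\sum_{j\geq1}\frac{(-\eta)^j}{j}\big(\tr(\tens{A}_0^j)-\tr(\tens{A}_1^j)\big)\\
        &=2\eta^k|\Omega|\,\#\varphi+E,
    \end{align*}
    where \(E\) collects the terms with \(j>k\). From \(|\tr(\tens{A}_r^j)|\leq n^{j+1}\) and \(n\geq8\), we get
    \[
        |E|\leq2n(n\eta)^{k+1}=2\eta^k/n\leq\eta^k/4.
    \]
    The inputs \((\Sig_r,O_r)\) have \(\bigO(\nu)\)-bit entries and can be written down in time \(n\nu^{\bigO(1)}\). Lemma~\ref{lem:budget}(b) with \(\tau\coloneqq\eta^k\) completes the proof.
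\end{proof}

% ============
\end{document}
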